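# Edge resource allocation with polylogarithmically many outages per node, independently of the network size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nodes of an edge network reserve resources before demands and channel states are known, and they talk only to their neighbors, once per slot. For this setting, Kriouile, Tsilimantos and Giannakas obtained $O(\sqrt T)$ regret and $O(T^{3/4})$ constraint violation over $T$ slots. We show that if the constraints can be met with a positive margin, then $O(\sqrt T)$ regret is compatible with every node violating its constraints in only $O(\log^2T)$ slots. On bounded-degree networks of polynomial growth, the per-node bounds depend neither on the number of nodes nor on the diameter. We prove that neither the margin nor a restriction on growth can be dispensed with. Without a margin, the optimal size-independent violation per node is $\sqrt T$, up to a logarithm. We also determine the trade-off between outages and dynamic regret, up to logarithms.

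**Index Terms.** Online convex optimization, edge computing, distributed algorithms, service outages, locality.

## I. Introduction

### A. Motivation

In an edge network, devices pass computation to base stations, which pass it on to servers. Flow conservation ties the decisions of adjacent nodes together, while demands and channel gains change unpredictably. Kriouile, Tsilimantos and Giannakas [1] model this as distributed Online Convex Optimization (OCO) [2], with one exchange between neighbors per slot. Their main theorem gives static regret $O(\sqrt T)$, dynamic regret $O(\sqrt T(1+V))$ and cumulative violation (*fit*) $O(T^{3/4})$. Here $V$ is the path length of the per-slot optima.

Such a fit bound allows a small service failure at every node in every slot. Emulating a central controller by flooding does not solve this, because the delay would grow with the diameter of the network. This leads to our question:

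> *Can every node be feasible in all but a few slots, at optimal regret, however large the network is?*

### B. Related Work

One line of work concerns a *single decision maker*. Fit $O(T^{3/4})$ at regret $O(\sqrt T)$ goes back to [3], [4], and outages are counted in [5]. Sinha and Vaze [6] reduced the fit to $O(\sqrt T\log T)$ for adversarial constraints. Their $\Omega(\sqrt T)$ lower bound uses a dimension that grows with $T$. The fit can be made $O(\sqrt T)$ in fixed dimension [7] and $O(T^{1/3})$ in the plane [8]. Smaller fit is obtained in [9] at the price of larger regret.

The other line concerns *networks*. Under Slater's condition, Yi et al. [10] obtain $O(\sqrt T)$ regret and $O(\sqrt T)$ fit. Pan et al. [11] report the same orders for nonseparable problems. Both use consensus on the whole decision vector, so their constants grow with the size and mixing time of the network. Violation-free distributed methods exist for offline problems with known constraints [12]. We know of no earlier polylogarithmic bound on outages at $O(\sqrt T)$ regret with adversarial constraints and size-independent constants.

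Our construction uses several known ideas:

- centroid cuts of log-concave measures [13];
- a potential held constant by normalization, as in NormalHedge [14];
- the relaxation method for inequalities [15];
- buying feasibility with a Slater margin, as in [3].

The lower bounds borrow the delayed random signs of [16] and the Hadamard construction of [17].

### C. Contributions and Structure

**(C.1)** Under Slater's condition, we give an algorithm with $O(\sqrt T)$ regret and $O(\log^2T)$ outages at each node (Theorem 1). The network enters only through its degree and a growth constant. The main new step is a local rule that lets nodes retreat toward a safe allocation by different amounts without breaking the constraints between them. Another setting of the same algorithm keeps both regret bounds of [1], with $O(\sqrt T\log^2T)$ outages.

**(C.2)** Without Slater's condition, a node-wise version of the potential of [6] gives size-independent fit $O(\sqrt T\log T)$ per node (Theorem 2).

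**(C.3)** We prove lower bounds for the margin, the growth of the network, and the dynamic regret (Theorem 3).

Section II gives the model, Section III the algorithm and its guarantees, and Section IV the lower bounds. Section V concludes. All proofs are in the appendices.

## II. Problem Setup

### A. Topology and Control Variables

The network is an undirected graph on $N$ nodes. Let $\mathcal N_n$ consist of node $n$ and its neighbors, with $|\mathcal N_n|\le\Delta$. In slot $t$, node $n$ chooses $x_n^t\in\Omega_n\subset\mathbb R^{k_n}$, where $k_n\le k$. We write $x_{[n]}=(x_m)_{m\in\mathcal N_n}$, and $\mathcal P$ for the Euclidean projection onto the relevant set $\Omega_n$.

### B. Objectives and Constraints

After acting, node $n$ learns a cost function $f_n^t(x_n)$ and at most $\bar M$ constraint functions $g_{n,i}^t(x_{[n]})$. These may be chosen adversarially. Put
$$f^t=\sum_nf_n^t,\qquad g_n^t=\max_i g_{n,i}^t,\qquad h_n^t=[g_n^t]^+ .$$

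The model of [1] is a special case. Its nodes are the devices, base stations and servers. Its demand and rate constraints involve one node, and its flow constraints involve a node and its neighbors.

### C. Exchange of Information

As in [1], each node sends one message to each neighbor at the beginning of a slot. The action $x_n^t$ depends only on what node $n$ observed and received before slot $t$. Information therefore travels at most one hop per slot. We call such algorithms *local*.

## III. OCO Formulation and Decentralized Algorithm

### A. OCO Preliminaries

**Definition 1 (Regret).** A sequence $u=(u^t)$ is *feasible* if $g_n^t(u^t_{[n]})\le0$ for all $n,t$. Its regret and path length are
$$\mathrm{Reg}(u)=\sum_{t=1}^T\big(f^t(x^t)-f^t(u^t)\big),\qquad P(u)=\sum_{t<T}\sum_n\|u_n^{t+1}-u_n^t\|.$$
The static regret $\mathrm{Reg}_S$ uses the best constant feasible sequence. The dynamic regret $\mathrm{Reg}_D$ uses the per-slot optima, for which $P\le\sqrt N\,V$.

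**Definition 2 (Fit and outages).**
$$\mathrm{Fit}=\sum_{t,n,i}[g_{n,i}^t(x_{[n]}^t)]^+,\qquad \mathrm{Out}_n=\big|\{t:g_n^t(x_{[n]}^t)>0\}\big|.$$

### B. Decomposition Across the Agents

The algorithm takes a step size $\eta$, a block length $H$ and a margin $\rho\in(0,1]$. Set
$$\gamma=\frac{\rho}{12\sqrt\Delta},\quad q=1+\gamma,\quad \alpha=\frac\gamma\Delta,\quad \nu=20k\Delta^2\eta,\quad \varepsilon=\frac{2\nu}\gamma,\quad \Lambda=\frac{16\Gamma}{\gamma\rho}.$$
Here the *growth constant* $\Gamma$ is any known number with
$$\Gamma\ge\max_n\sum_m q^{-\mathrm{dist}(n,m)}.$$

One can always take $\Gamma=N$. If balls of radius $r$ contain $O((1+r)^a)$ nodes, as in a regular cellular layout, one can take $\Gamma=O(\gamma^{-a-1})$ whatever $N$ is.

Each node maintains four objects.

**Nominal action.** Node $n$ keeps $v_n^t\in\Omega_n$ and a copy $y_n^t=(y_{n,m}^t)_{m\in\mathcal N_n}$ of its neighborhood's variables. Let $p_{n,m}^t$ be the unit vector along $y_{n,m}^t-v_m^t$, or zero if the two coincide. The *mismatch* at $n$ is
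$$e_n^t=\sum_{m\in\mathcal N_n}\|y_{n,m}^t-v_m^t\|.$$
The nominal action is updated by
$$v_n^{t+1}=\mathcal P(v_n^t-\eta\ell_n^t),\qquad \ell_n^t=\frac{\nabla f_n^t(v_n^t)}\Lambda-\sum_{m\in\mathcal N_n}p_{m,n}^t.\tag{1}$$

**Local copy.** We drop the index $n$. Let $Y=\prod_{m\in\mathcal N_n}\Omega_m$, of dimension $d\le k\Delta$, and let $p^t=(p_{n,m}^t)_m$. For a convex body $K\subseteq Y$ and a function $\psi>0$ on $K$, define
$$Z(K,\psi)=\int_K\psi^{-(d+1)},\qquad \mathrm{cen}(K,\psi)=\frac{\int_Ky\,\psi(y)^{-(d+2)}dy}{\int_K\psi(y)^{-(d+2)}dy}.$$

Time is divided into blocks of $H$ slots, of which the last may be shorter. A block starts with $K=Y$ and $\psi(y)=\|y-o\|^2+\eta^2$. The anchor $o\in Y$ is arbitrary in the first block. In slot $t$ the copy is $y^t=\mathrm{cen}(K,\psi)$, and the update has three steps.

1. *Tilt.* Add $\eta\langle p^t,\cdot\rangle+\mu$ to $\psi$. The constant $\mu$ is the unique one that keeps $\psi$ positive on $K$ and leaves $Z$ unchanged.
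2. *Cut.* Let $\tilde y=\mathrm{cen}(K,\psi)$. If $g^t(\tilde y)>0$, intersect $K$ with $\{y:\langle\nabla g^t(\tilde y),y-\tilde y\rangle\le0\}$.
3. *Restart.* If the block ends, the next anchor is $\arg\min_K\psi$.

A slot with a cut or a restart is called a *jump* of node $n$.

**Safe action.** Node $n$ keeps $s_n^t\in\Omega_n$. It raises an *alarm* in slot $t$ if $g_n^t(s_{[n]}^t)>-\rho/2$. In that case $\xi_n^t=(\xi_{n,m}^t)_m$ is a subgradient of $g_n^t$ at $s_{[n]}^t$, and otherwise $\xi_n^t=0$. The update uses feedback that is one slot old:
$$s_n^{t+1}=\mathcal P\Big(s_n^t-\alpha\sum_{m\in\mathcal N_n}\xi_{m,n}^{t-1}\Big).\tag{2}$$

**Safety levels.** A node absorbs its mismatch by mixing $v_n^t$ with $s_n^t$. This is safe only if its neighbors mix in nearly the same proportion. Node $n$ therefore keeps a *requested* level $b_n^t$ and a *granted* level $c_n^t$:
$$b_n^{t+1}=\max\Big\{e_n^t+\varepsilon,\ \frac1q\max_{m\in\mathcal N_n}b_m^t\Big\},\qquad c_n^{t+1}=\min\Big\{b_n^{t+1},\ q\min_{m\in\mathcal N_n}c_m^t\Big\}.\tag{3}$$
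Requests spread outward and fade geometrically. Grants rise only as fast as the neighbors follow.

### C. Distributed Algorithm

**Algorithm 1 (node $n$).** Choose any $v_n^1,s_n^1\in\Omega_n$, and set $b_n^1=c_n^1=\varepsilon$ and $\xi_n^0=0$. For $t=1,\dots,T$:

1. Play $x_n^t=(1-\theta_n^t)v_n^t+\theta_n^ts_n^t$, where $\theta_n^t=\min\{1,8c_n^t/\rho\}$.
2. Send $(v_n^t,\,y_{n,m}^t,\,s_n^t,\,\xi_{n,m}^{t-1},\,b_n^t,\,c_n^t)$ to each neighbor $m$.
3. Receive $f_n^t$, $g_n^t$ and the neighbors' messages.
4. Compute $e_n^t$, $\xi_n^t$, and $p_{n,m}^t,p_{m,n}^t$ for $m\in\mathcal N_n$.
5. Apply (1), (2), (3) and the update of the local copy.

A message has at most $4k+2$ real entries, compared with at most two in [1]. A node evaluates integrals in dimension at most $k\Delta$, which we treat as exact. Neither message size nor dimension depends on $N$.

### D. Performance Guarantees

**Assumption 1.** Each $\Omega_n$ is compact and convex, with nonempty interior and diameter at most 1. All $f_n^t$ and $g_{n,i}^t$ are convex, with subgradients of norm at most 1. A constant feasible sequence exists.

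Up to rescaling, this is the setting of [1], whose static benchmark also requires a feasible point.

**Assumption 2 (Margin).** Some $s^\circ\in\prod_n\Omega_n$ satisfies $g_n^t(s^\circ_{[n]})\le-\rho$ for all $n,t$. The nodes know $\rho$ but not $s^\circ$.

This is Slater's condition, as used in [10]. In the edge model it says that some fixed allocation meets all demand, rate and flow constraints with room to spare.

Throughout, $C$ denotes a constant bounded by a polynomial in $k$, $\Delta$ and $1/\rho$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $T\ge2$, $\eta\in[1/T,1]$ and $H\in\{1,\dots,T\}$. For every feasible sequence $u$ and every node $n$, Algorithm 1 guarantees*
$$\mathrm{Reg}(u)\le C\,\Gamma\Big(\frac{N+P(u)}\eta+\eta NT+H\,P(u)\Big),$$
$$\mathrm{Out}_n\le C\big(\lceil T/H\rceil\log^2T+\Gamma\big),\qquad \mathrm{Fit}\le C\bar MN\lceil T/H\rceil\log^2T.$$

*Proof.* See Appendix A. ∎

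Take $\eta=T^{-1/2}$ and treat $k,\Delta,\rho,\Gamma,\bar M$ as constants.

- With $H=T$, we get $\mathrm{Reg}_S=O(N\sqrt T)$, $\mathrm{Out}_n=O(\log^2T)$ and $\mathrm{Fit}=O(N\log^2T)$.
- With $H=\lceil\sqrt T\rceil$, we get $\mathrm{Reg}_S=O(N\sqrt T)$, $\mathrm{Reg}_D=O(\sqrt T(N+\sqrt NV))$ and $\mathrm{Out}_n=O(\sqrt T\log^2T)$.

The next result needs neither a margin nor a bound on growth.

**Theorem 2.** *Let Assumption 1 hold. Fix $\bar P\ge0$ and put $W=\sqrt{T(1+2\bar P)}$. There is a local algorithm with*
$$\mathrm{Reg}(u)\le\tfrac92\Delta NW,\qquad \mathrm{Fit}\le6\Delta\bar MNW\log(3+\sqrt T),$$
*where $u$ is any feasible sequence in which each node has path length at most $\bar P$.*

*Proof.* See Appendix B. ∎

## IV. Performance Limits

The following bounds hold for all local algorithms, even with randomization and unlimited message size. All instances satisfy Assumption 1 with $k\le2$.

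**Theorem 3.**

*(a) Margin. Let $1\le L\le T$ be an integer and let $3L$ divide $N$. On the path with $N$ nodes, every algorithm has an instance with margin $1/(8L)$ on which*
$$\mathbb E[\mathrm{Reg}_S+2L\,\mathrm{Fit}]\ge N\sqrt{LT}/34.$$

*(b) Growth. For infinitely many $T$ there is a network with $\Delta\le9$ and $N\le2T$ on which every algorithm has an instance with margin $1/32$ such that*
$$\mathbb E\,\mathrm{Reg}_S>NT^{17/32}\quad\text{or}\quad\max_n\mathbb E\,\mathrm{Out}_n>T^{1/32}.$$

*(c) Dynamic regret. Let $B\ge1$. Suppose that an algorithm for one node guarantees $\mathbb E\,\mathrm{Reg}_D\le T/8+BV$ on all instances with margin $1/2$. Then $\mathbb E\,\mathrm{Fit}\ge T/(48B)$ on one of them.*

*Proof.* See Appendix C. ∎

Suppose that an algorithm has regret at most $rN\sqrt T$, with a constant $r\ge1$ independent of the size and the margin. Part (a) with $L=\lceil(68r)^2\rceil$ forces fit $\Omega(N\sqrt T/r)$. Hence Theorem 2 with $\bar P=0$ is optimal up to its logarithm. Part (a) also shows that polylogarithmic fit costs regret $\Omega(N\sqrt{T/\rho})$.

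Part (b) shows that Theorem 1 is false if $\Gamma$ is deleted.

Part (c) shows that, for $H\ge1/\eta$, the factor $T/H$ in Theorem 1 is necessary. In particular, a dynamic regret guarantee of the form $O(\sqrt T(1+V))$ forces fit $\Omega(\sqrt T)$.

## V. Conclusions

With a margin and polynomial growth, one exchange between neighbors per slot gives $O(\sqrt T)$ regret per node and $O(\log^2T)$ outages at every node, at any network size. Without a margin, the size-independent fit per node is $\sqrt T$ up to a logarithm.

We have not determined the best power of $\log T$ or of $1/\rho$. It also remains open whether networks of exponential growth admit size-independent regret together with polylogarithmic fit *averaged* over the nodes.

## Appendix A. Proof of Theorem 1

Put $D=\sqrt\Delta$ and $\kappa=18k\Delta D\eta$. Then $\operatorname{diam}Y\le D$, $\|p^t\|\le D$ and $\kappa\le\nu\le\varepsilon$.

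We use two classical facts about log-concave densities [13, Section 5].

- **(F1)** A closed halfspace containing the mean has probability at least $1/e$.
- **(F2)** Marginals are log-concave, and a nonnegative log-concave variable $\beta$ satisfies $\mathbb E\beta^2\le2(\mathbb E\beta)^2$.

The first lemma is a single-node tool. The other two concern the network.

**Lemma 1 (Local copy).** *The local copy of each node is well defined and has the following properties.*

*(i) If slot $t$ is not a jump, then $\|y^{t+1}-y^t\|\le\kappa$ and $g^t(y^t)\le\kappa$.*

*(ii) There are at most $C\lceil T/H\rceil\log T$ jumps.*

*(iii) Let $u^t\in Y$ satisfy $g^t(u^t)\le0$, and put $P=\sum_{t<T}\|u^{t+1}-u^t\|$. Then*
$$\sum_t\langle p^t,y^t-u^t\rangle\le\frac\Delta\eta\Big(1+\frac{8P}\rho\Big)+(\eta+D\kappa)T+\frac{2\Delta HP}\rho.$$

*Proof.* We write $s^\circ$ for $s^\circ_{[n]}$.

*The updates are well defined.* By convexity, a cut in slot $t$ keeps every point with $g^t\le0$, and its normal is nonzero because $g^t(s^\circ)<0$. All $g^t$ are nonpositive on $s^\circ+(\rho/D)(Y-s^\circ)$. Hence at all times
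$$\operatorname{vol}K\ge(\rho/D)^d\operatorname{vol}Y.\tag{4}$$

Let $\chi$ be Lipschitz on $K$, with minimizer $y^*$. On $\mu>-\chi(y^*)$, the function $\mu\mapsto Z(K,\chi+\mu)$ is continuous and strictly decreasing, and it tends to 0 at infinity. It diverges at the left endpoint, because $\|y-y^*\|^{-(d+1)}$ is not integrable over the convex body $K$. So the constant in the tilt exists and is unique.

*A log-concave lift.* The function $\psi$ always equals $\|\cdot\|^2$ plus an affine function. Consider the density proportional to $\exp(-\beta\psi(z/\beta))$ on the convex cone $\{(\beta,z):\beta>0,\ z/\beta\in K\}$. It is log-concave, since the perspective of a convex function is convex.

Put $I_j=\int_K\psi^{-j}$. Substituting $z=\beta y$ shows that the unnormalized mass is $d!\,Z$, and that
$$\mathbb E\beta^j=\frac{(d+j)!\,I_{d+1+j}}{d!\,I_{d+1}},\qquad \frac{\mathbb Ez}{\mathbb E\beta}=\mathrm{cen}(K,\psi).$$
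By (F2), $I_{d+1}I_{d+3}\le2I_{d+2}^2$.

Let $\pi$ be the probability density proportional to $\psi^{-(d+2)}$ on $K$. Its mean is $\bar y=\mathrm{cen}(K,\psi)$, and the last inequality reads $\mathbb E_\pi[\psi]\,\mathbb E_\pi[1/\psi]\le2$. Positivity of $\psi$ and Jensen's inequality give
$$\|y-\bar y\|^2=2\psi(y)+2\psi(\bar y)-4\psi\big(\tfrac{y+\bar y}2\big)\le2\psi(y)+2\mathbb E_\pi\psi.$$
Dividing by $\psi(y)$ and averaging, we obtain
$$\mathbb E_\pi\big[\|y-\bar y\|^2/\psi(y)\big]\le6.\tag{5}$$

*Part (i).* For $\lambda\in[0,1]$, let $\psi_\lambda=\psi+\lambda\eta\langle p^t,\cdot\rangle+\mu(\lambda)$, with $\mu(\lambda)$ chosen to keep $Z$ constant. Let $\pi_\lambda$ and $\bar y_\lambda$ be the corresponding density and center. The implicit function theorem gives $\mu'(\lambda)=-\eta\langle p^t,\bar y_\lambda\rangle$. Hence
$$\partial_\lambda\psi_\lambda(y)=\eta\langle p^t,y-\bar y_\lambda\rangle,\tag{6}$$
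$$\frac{d\bar y_\lambda}{d\lambda}=-(d+2)\,\eta\;\mathbb E_{\pi_\lambda}\Big[\frac{(y-\bar y_\lambda)\langle p^t,y-\bar y_\lambda\rangle}{\psi_\lambda(y)}\Big].$$
By (5), this derivative has norm at most $6(d+2)\eta D\le\kappa$. Thus $\|\bar y_\lambda-y^t\|\le\kappa$ for all $\lambda$. If there is no jump, then $y^{t+1}=\tilde y=\bar y_1$ and $g^t(\tilde y)\le0$. This proves (i).

*Part (ii).* In the lift, a cut is the halfspace $\langle\nabla g^t(\tilde y),z-\beta\tilde y\rangle\le0$, whose boundary contains the mean. By (F1), it multiplies $Z$ by at most $1-1/e$. Tilts preserve $Z$.

A block starts with $Z\le\eta^{-2(d+1)}\operatorname{vol}Y$. By (6), a tilt raises $\psi$ by at most $\eta D^2$, so $\psi\le3D^2T$ throughout. With (4), this gives
$$Z\ge(\rho/D)^d(3D^2T)^{-(d+1)}\operatorname{vol}Y.$$
Since $\eta\ge1/T$, a block contains at most $C\log T$ cuts.

*Part (iii).* Consider a block $I$ with anchor $o$ and next anchor $o'$. Let $w\in Y$ satisfy $g^t(w)\le0$ for all $t\in I$, so that $w$ lies in the final set $K$. The point $o'$ minimizes the final $\psi$ over $K$. Together with (6), this gives
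$$\|w-o'\|^2\le\psi(w)\le\eta^2+\|w-o\|^2-\eta\sum_{t\in I}\langle p^t,y^t-w\rangle+|I|\eta D\kappa.$$
Therefore
$$\sum_{t\in I}\langle p^t,y^t-w\rangle\le\frac{\|w-o\|^2-\|w-o'\|^2}\eta+|I|(\eta+D\kappa).\tag{7}$$

Let $t_0$ be the first slot of $I$, and put $P_I=\sum_{t\in I,\,t<T}\|u^{t+1}-u^t\|$. For $t\in I$ we have $g^t(u^{t_0})\le P_I$. So the point
$$w_I=\frac{\rho u^{t_0}+P_Is^\circ}{\rho+P_I}$$
satisfies all constraints of the block.

Moreover, $\|w_I-u^t\|\le2DP_I/\rho$ for $t\in I$ and for the first slot of the next block. The sequence $(w_I)$ therefore has path length at most $4DP/\rho$.

Sum (7) with $w=w_I$ over the blocks. The squared distances telescope to at most $D^2+2D\cdot4DP/\rho$. Replacing $w_I$ by $u^t$ costs at most $2D^2HP/\rho$ in total. This proves (iii). ∎

**Lemma 2 (Alarms).** *The number $A_n$ of alarms at node $n$ satisfies $A_n\le2\Gamma/(\alpha\rho)$. Also, $\sum_nA_n\le2N/(\alpha\rho)$.*

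*Proof.* Take weights $\omega_m\ge0$ with $\omega_m\le q\omega_n$ for all neighbors $m,n$. Then $|\omega_m-\omega_n|\le\gamma\omega_n$ for neighbors. Put $\Phi^t=\sum_m\omega_m\|s_m^t-s_m^\circ\|^2$, and apply (2) once more to define $s^{T+2}$. Since projections are nonexpansive,
$$\Phi^{t+2}\le\Phi^{t+1}-\sum_n\sum_{m\in\mathcal N_n}\omega_m\Big(2\alpha\langle\xi_{n,m}^t,s_m^{t+1}-s_m^\circ\rangle-\alpha^2\Delta\|\xi_{n,m}^t\|^2\Big).$$

Only nodes with an alarm in slot $t$ contribute to the sum. For such a node, convexity gives $\langle\xi_n^t,s_{[n]}^t-s^\circ_{[n]}\rangle\ge\rho/2$. We also have $\|s_m^{t+1}-s_m^t\|\le\alpha\Delta=\gamma$ and $\sum_m\|\xi_{n,m}^t\|\le D$. Replacing $s^t$ by $s^{t+1}$, and then $\omega_n$ by $\omega_m$, loses at most $\gamma D\omega_n$ each time. So
$$\sum_{m\in\mathcal N_n}\omega_m\langle\xi_{n,m}^t,s_m^{t+1}-s_m^\circ\rangle\ge\omega_n(\rho/2-2\gamma D)=\omega_n\rho/3.$$

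The quadratic terms of this node total at most $\alpha\gamma q\,\omega_n\le\alpha\rho\,\omega_n/6$. Each alarm at $n$ thus lowers the potential by at least $\alpha\rho\,\omega_n/2$, and
$$\sum_n\omega_nA_n\le\frac2{\alpha\rho}\sum_m\omega_m.$$
The choices $\omega_m=q^{-\mathrm{dist}(n,m)}$ and $\omega\equiv1$ give the two claims. ∎

**Lemma 3 (Safety levels).** *Let $L=\lceil\log_q(1+\Delta/\varepsilon)\rceil$.*

*(i) For neighbors $m,n$ and all $t$, we have $c_n^t\le q^2c_m^t$.*

*(ii) $\sum_{t,n}c_n^t\le\varepsilon NT+(2\Gamma/\gamma)\sum_{t,n}e_n^t$.*

*(iii) If $t\ge2L$ and node $n$ has no jump in slots $t-2L+1,\dots,t-1$, then $c_n^t\ge(e_n^t+\varepsilon)/2$.*

*Proof.* By (3), $\varepsilon\le c_n^t\le b_n^t$ for all $n,t$.

(i) We first show by induction that $c_n^{t+1}\ge c_n^t/q$ for all $n$. This is clear for $t=1$. For $t\ge2$, the induction hypothesis and (3) give
$$c_n^{t+1}\ge\min\Big\{b_n^t/q,\ \min_{m\in\mathcal N_n}c_m^{t-1}\Big\}\ge c_n^t/q.$$
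It follows that $c_n^t\le qc_m^{t-1}\le q^2c_m^t$ for $t\ge2$. At $t=1$ all levels are equal.

(ii) Unrolling the first recursion in (3) gives
$$b_n^t\le\varepsilon+\sum_{i=0}^{t-2}q^{-i}\sum_{m:\,\mathrm{dist}(m,n)\le i}e_m^{t-1-i}.$$
After summing over $n$ and $t$, the coefficient of each mismatch at node $m$ is at most
$$\sum_n\sum_{i\ge\mathrm{dist}(m,n)}q^{-i}\le\frac{q\Gamma}\gamma\le\frac{2\Gamma}\gamma.$$

(iii) Follow the minimizing argument in the second recursion of (3) backward in time. Since $c^1=b^1$, this produces $i\ge0$ and a node $m$ with
$$\mathrm{dist}(m,n)\le i,\qquad c_n^t=q^ib_m^{t-i}\ge q^i\varepsilon.$$
If $i\ge L$, then $c_n^t\ge\varepsilon+\Delta\ge\varepsilon+e_n^t$, and we are done.

Suppose that $i<L$. Propagating a request from $n$ to $m$ in $i$ steps gives
$$c_n^t=q^ib_m^{t-i}\ge b_n^{t-2i}\ge e_n^{t-2i-1}+\varepsilon.$$
Each nominal action moves by at most $2\Delta\eta$ per slot, since $\|\ell_m^t\|\le2\Delta$. By Lemma 1(i), a slot without a jump changes $e_n$ by at most $2\Delta^2\eta+D\kappa\le\nu$. Hence
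$$c_n^t\ge e_n^t+\varepsilon-(2i+1)\nu.$$
On the other hand,
$$c_n^t\ge q^i\varepsilon\ge(1+\gamma i)\frac{2\nu}\gamma\ge(2i+1)\nu.$$
Adding the last two inequalities proves (iii). ∎

### A. Outages and Fit

Fix a node $n$ and a slot $t\ge2L$. Suppose that $n$ has no alarm in slot $t$ and no jump in slots $t-2L+1,\dots,t$. We show that $n$ has no outage in slot $t$, omitting the superscript $t$.

Compare the action with the uniform mixture $\bar x=(1-\theta_n)y_n+\theta_ns_{[n]}$. For $m\in\mathcal N_n$,
$$x_m-\bar x_m=(1-\theta_n)(v_m-y_{n,m})+(\theta_m-\theta_n)(s_m-v_m).$$
Lemma 3(i) gives $|\theta_m-\theta_n|\le(q^2-1)\theta_n\le3\gamma\theta_n$. Since $3\gamma D=\rho/4$,
$$\|x_{[n]}-\bar x\|\le(1-\theta_n)e_n+\theta_n\rho/4.$$
Convexity, Lemma 1(i) and the absence of an alarm give $g_n(\bar x)\le(1-\theta_n)\varepsilon-\theta_n\rho/2$. Therefore
$$g_n(x_{[n]})\le(1-\theta_n)(e_n+\varepsilon)-\theta_n\rho/4.$$
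By Lemma 3(iii), either $\theta_n=1$ or $\theta_n\ge4(e_n+\varepsilon)/\rho$. In both cases the right side is nonpositive.

If node $n$ has $J_n$ jumps, we conclude that
$$\mathrm{Out}_n\le2L(1+J_n)+A_n.$$
Since $\varepsilon\ge\Delta/T$, we have $L\le C\log T$. Lemmas 1(ii) and 2 now give the bound on $\mathrm{Out}_n$.

A feasible point exists, so every constraint value is at most $D$. Hence $\mathrm{Fit}\le\bar MD\sum_n\mathrm{Out}_n$. The second claim of Lemma 2 gives the bound on the fit, which does not involve $\Gamma$.

### B. Static and Dynamic Regret

Let $u$ be feasible. We have $f_n^t(x_n^t)\le f_n^t(v_n^t)+\theta_n^t$. By Lemma 3(ii) and the choice of $\Lambda$,
$$\mathrm{Reg}(u)\le\frac{8\varepsilon NT}\rho+\sum_{t,n}\Big(f_n^t(v_n^t)-f_n^t(u_n^t)+\Lambda e_n^t\Big).$$
The definition of $p_{n,m}^t$ gives
$$e_n^t=\langle p_n^t,y_n^t-u_{[n]}^t\rangle-\sum_{m\in\mathcal N_n}\langle p_{n,m}^t,v_m^t-u_m^t\rangle.$$
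Using convexity of the costs and regrouping by node, we obtain
$$\mathrm{Reg}(u)\le\frac{8\varepsilon NT}\rho+\Lambda\sum_{t,n}\langle p_n^t,y_n^t-u_{[n]}^t\rangle+\Lambda\sum_{t,n}\langle\ell_n^t,v_n^t-u_n^t\rangle.\tag{8}$$

Lemma 1(iii) bounds the first sum, because the path lengths of the sequences $u_{[n]}$ add up to at most $\Delta P(u)$.

For the second sum, (1) implies
$$2\eta\langle\ell_n^t,v_n^t-u_n^t\rangle\le\|v_n^t-u_n^t\|^2-\|v_n^{t+1}-u_n^t\|^2+4\Delta^2\eta^2.$$
Telescoping bounds that sum by $(N+2P(u))/(2\eta)+2\Delta^2\eta NT$.

Finally, $\varepsilon,\kappa\le C\eta$ and $\Lambda\le C\Gamma$. So (8) is the claimed regret bound. ∎

## Appendix B. Proof of Theorem 2

Let $\eta=W/T$. Node $n$ keeps a weight
$$\lambda_n^1=1,\qquad \lambda_n^{t+1}=\lambda_n^t\Big(1+\frac{h_n^t(x_{[n]}^t)}{3\Delta W}\Big).$$
Let $\nabla_mh_n^t$ be block $m$ of a subgradient of $h_n^t$ at $x^t_{[n]}$. Starting from arbitrary $x^1$ and $x^2$, node $m$ plays
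$$x_m^{t+2}=\mathcal P\big(x_m^t-\eta G_m^t/S_m^t\big),$$
where
$$G_m^t=\nabla f_m^t(x_m^t)+\sum_{n\in\mathcal N_m}\lambda_n^t\nabla_mh_n^t,\qquad S_m^t=1+\sum_{n\in\mathcal N_m}\lambda_n^t.$$
This is a local algorithm: actions are exchanged in slot $t$, and weights and subgradient blocks in slot $t+1$.

We have $\|G_m^t\|\le S_m^t$, so
$$\langle G_m^t,x_m^t-u_m^t\rangle\le\frac{S_m^t}{2\eta}\big(\|x_m^t-u_m^t\|^2-\|x_m^{t+2}-u_m^t\|^2\big)+\frac{\eta S_m^t}2.$$
The sequence $S_m^t$ is nondecreasing. Summing by parts over odd and even slots separately gives
$$\sum_t\langle G_m^t,x_m^t-u_m^t\rangle\le S_m^T\Big(\frac{1+2\bar P}\eta+\frac{\eta T}2\Big)=\frac32WS_m^T.$$

Now sum over $m$. Use convexity, $h_n^t(u^t_{[n]})=0$, and $\sum_t\lambda_n^th_n^t(x^t_{[n]})=3\Delta W(\lambda_n^{T+1}-1)$. This yields
$$\mathrm{Reg}(u)+\tfrac32\Delta W\sum_n\lambda_n^{T+1}\le\tfrac92\Delta NW,$$
which proves the regret bound.

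For a constant feasible $u$ we have $\mathrm{Reg}(u)\ge-NT$. So the average of the weights $\lambda_n^{T+1}$ is at most $3+\sqrt T$. Since $h_n^t\le\sqrt\Delta$ and $\log(1+a)\ge a/2$ on $[0,1]$,
$$\sum_th_n^t(x^t_{[n]})\le6\Delta W\log\lambda_n^{T+1}.$$
Jensen's inequality over $n$ gives the bound on the fit. ∎

## Appendix C. Proof of Theorem 3

In parts (a) and (b), each node chooses $(z,w)\in[-\frac14,\frac14]\times[0,\frac12]$. We write $h$ for a node's violation at the played point.

### A. Margin

Split the path into segments of $3L$ nodes. For consecutive nodes of a segment, impose
$$g_n=\tfrac12\Big(|z_n-z_{n+1}|-\frac{w_n}{2L}\Big)\le0.$$
The last node of a segment has $g_n\equiv-1$. The point $z=0$, $w=\frac12$ has margin $1/(8L)$.

The costs are $f_n^t=\frac12(w_n+\sigma_n^tz_n)$. Divide time into $\lfloor T/L\rfloor$ periods of $L$ slots. For each segment and period, draw independent uniform signs $\sigma,\sigma'$. Give $\sigma$ to the first $L$ nodes of the segment and $\sigma'$ to the last $L$. All other $\sigma_n^t$ are zero.

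Fix a segment and a slot within a period. Let $X,X'$ be the averages of $z$ over the two groups. The groups are more than $L$ hops apart, so $\mathbb E[\sigma X']=\mathbb E[\sigma'X]=0$. Hence
$$\mathbb E[\sigma X+\sigma'X']=\mathbb E[(\sigma-\sigma')(X-X')]\ge-2\,\mathbb E|X-X'|.$$
The constraints give
$$|X-X'|\le2\sum_nh_n+\frac1{2L}\sum_nw_n.$$
The segment's cost is $\frac12\sum_nw_n+\frac L2(\sigma X+\sigma'X')$. Its expectation is therefore at least $-2L\,\mathbb E\sum_nh_n$. In leftover slots the cost is nonnegative.

A constant comparator may take $w=0$ and $z\equiv\pm\frac14$ on each segment. Its total cost there is $-L^2|S|/8$, where $S$ is a sum of $2\lfloor T/L\rfloor$ independent signs. Khintchine's inequality gives
$$\mathbb E|S|\ge\sqrt{\lfloor T/L\rfloor}\ge\sqrt{T/(2L)}.$$
Summing over the $N/(3L)$ segments, we get $\mathbb E[\mathrm{Reg}_S+2L\,\mathrm{Fit}]\ge N\sqrt{LT}/(24\sqrt2)$. Some choice of the signs attains this bound. ∎

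### B. Growth

Let $\ell$ be a large power of two, and put
$$m=\ell^2=2^p,\qquad Q=\ell^{13},\qquad T=Qm\ell=\ell^{16},\qquad \delta=\ell^{-1/4}.$$

**Network.** For $1\le i\le p$, let $B_i$ be the $m\times m$ matrix that applies the orthogonal $2\times2$ Hadamard matrix to the $i$-th binary digit of the index. For $p<i\le p+\ell$, let $B_i=I$. Put $U_0=I$ and $U_i=B_i\cdots B_1$. These matrices are orthogonal, and for $i\ge p$ all entries of $U_i$ are $\pm1/\ell$.

A *gadget* has layers $0,\dots,p+\ell$ of $m$ nodes each. Layers $i-1$ and $i$ are joined according to the nonzero entries of $B_i$.

Take $Q$ copies of the gadget, indexed by $r\in\mathbb Z_Q$. Join each position $a$ of copy $r$ to position $a$ of copies $2r$ and $2r+1$. Then $\Delta\le9$ and $N\le2T$.

**Instance.** Each node's cost is its $w$. Divide time into $Qm$ periods of $\ell$ slots, one for each pair $(r,j)$, and draw independent uniform signs $\sigma_{r,j}$. There are three types of constraint, each multiplied by $\frac12$.

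1. Node $j$ of layer $i\ge1$ requires $|(z^i-B_iz^{i-1})_j|\le w$, where $z^i$ is the vector of layer $i$ in its copy.
2. During period $(r,j)$, node $j$ of layer 0 in copy $r$ requires $|z-\delta\sigma_{r,j}|\le w$.
3. Node $(a,r)$ requires $\frac78w_{a,r}\le\frac12(w_{a,2r}+w_{a,2r+1})$.

Let $\mathcal G$ be the event that all entries of all vectors $\delta U_i\sigma_r$ lie in $[-\frac14,\frac14]$. Hoeffding's inequality gives $\Pr(\mathcal G^c)\le2Ne^{-\sqrt\ell/32}\le\frac14$ for large $\ell$.

On $\mathcal G$, the choice $z^i=\delta U_i\sigma_r$ is feasible with $w=0$, and it has margin $1/32$ with $w=\frac12$. In particular, $\mathrm{Reg}_S$ equals the algorithm's total cost.

**A forced error.** For a slot $t$ of period $(r,j)$, define in copy $r$
$$E^t=\big|(U_{p+\ell}^\top z^{p+\ell})_j-\delta\sigma_{r,j}\big|.$$
The last layer is more than $\ell$ hops from layer 0, so its action is independent of $\sigma_{r,j}$. Hence $\Pr(E^t\ge\delta)\ge\frac12$, and
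$$\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_tE^t\Big]\ge\frac{\delta T}4=\frac{\ell^{15.75}}4.\tag{9}$$

**Charging the error.** Let $\omega_a=1$ on layers $0,\dots,p$ and $\omega_a=1/\ell$ on the other layers. Then $\sum_a\omega_a=m(p+2)$. By orthogonality,
$$U_{p+\ell}^\top z^{p+\ell}-z^0=\sum_{i\ge1}U_i^\top(z^i-B_iz^{i-1}).$$
The first two types of constraint therefore give
$$E^t\le\sum_a\omega_a(w_{a,r}+2h_{a,r}).$$

The third type gives $w_a\le\frac87(\Pi w_a+2h_a)$, as vectors indexed by the copies. Here $\Pi$ averages over the indices $2r$ and $2r+1$. For $i\le\log_2Q$, the entries of $\Pi^i$ are at most $2^{-i}$, and $\Pi^{\log_2Q}$ is the uniform average.

Iterate the inequality $\log_2Q$ times, and use $\log_2\frac87<\frac15$ and $\frac{16}7\sum_{i\ge0}(\frac47)^i<6$. This gives
$$w_{a,r}\le Q^{-4/5}\sum_{r'}w_{a,r'}+6\sum_{r'}h_{a,r'}.$$
On $\mathcal G$ we have $h\le\sqrt\Delta\le3$, and so
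$$\sum_tE^t\le Q^{-4/5}\,\mathrm{Reg}_S+24\sum_{a,r}\omega_a\mathrm{Out}_{a,r}.$$

Suppose that every instance in $\mathcal G$ had $\mathbb E\,\mathrm{Reg}_S\le NT^{17/32}$ and $\mathbb E\,\mathrm{Out}_n\le T^{1/32}$ for all $n$. Then the left side of (9) would be at most
$$2\ell^{14.1}+24(p+2)\ell^{15.5}.$$
Since $p=2\log_2\ell$, this contradicts (9) for large $\ell$. ∎

### C. Dynamic Regret

Take $\Omega=[0,1]$, $f^t(x)=x$ and $g^t(x)=r^t-x$. The demands $r^t$ are independent. Each equals $\frac12$ with probability $\tau=1/(12B)$ and is zero otherwise. The point $x=1$ has margin $\frac12$.

The per-slot optimum is $r^t$. Its expected total cost is $\tau T/2$, and $\mathbb EV\le\tau T$. The regret guarantee therefore gives
$$\mathbb E\sum_tx^t\le\frac T8+B\tau T+\frac{\tau T}2\le\frac T4.$$
Since $x^t$ is independent of $r^t$,
$$\mathbb E\,\mathrm{Fit}\ge\tau\sum_t\Big(\frac12-\mathbb Ex^t\Big)\ge\frac{\tau T}4=\frac T{48B}.\qquad∎$$
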